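# The Price of Fixed Switching Times in STL Planning: Tight Bounds for Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward invariance methods for Signal Temporal Logic (STL) obtain convex problems by fixing in advance the instants at which each task is served. We determine what this costs in the worst case, measured by the factor by which the system must be sped up. We consider chains of $\nu$ integrators with symmetric derivative bounds, position predicates, and conjunctions of tasks with at most two nested always or eventually operators. Suppose that each time window meets at most $k$ tasks and that competing tasks leave a fraction $\delta>0$ of it free, in a sense made precise below. Let $\Gamma\ge1$ bound the ratio of the braking time to the shortest window. We construct switching times from the time intervals alone. For all predicates and obstacles, they preserve every achievable robustness after a speed-up of $O_\nu((k/\delta)\Gamma^{1-1/\nu})$. This order is optimal among switching times that ignore the predicates. For polyhedral, obstacle-free problems that start at rest, one linear program attains the bound up to any prescribed robustness tolerance. Finally, when the dimension is part of the input, no polynomial-time method improves the bound by a factor $k^{\varepsilon}$ unless P = NP, however it uses the predicates.

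## I. Introduction

An STL task usually leaves open when each of its parts is to be served. Mixed-integer planners search over this choice, at a cost that can be exponential [2], [3]. Methods based on forward invariance make the choice beforehand and then keep the state in a time-varying set [4], [5]. Marchesini, Liu, Lindemann and Dimarogonas [1] extend the second approach to recurrent and dwell tasks for input-constrained linear systems. They compute the set by linear programming and plan inside it.

Their guarantee runs in one direction: if the program is feasible, then the task can be satisfied. The switching times are free parameters, and a poor choice can make a satisfiable task infeasible at every speed. This paper asks how they should be chosen, how much is lost by fixing them, and whether another efficient method could lose less.

*Contributions.* We answer these questions for chains of $\nu$ integrators with symmetric bounds and position predicates. We treat the formulas of the fragment of [1] that have overlap $k$ and idle fraction $\delta>0$ (Definition 2). With $\Gamma$ the braking time in units of the shortest window, rounded up to at least one, the answer is governed by

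$$\frac{k}{\delta}\,\Gamma^{1-1/\nu}. \tag{1}$$

1. We construct switching times that do not depend on the predicates or the obstacles. They lose no robustness once the system is sped up by a constant multiple of (1) (Theorem 1). The factor does not depend on the dimension, the horizon, or the number of revisits.
2. For mission-long convex patrols of a rest-to-rest double integrator without a velocity limit, a factor linear in the number of tasks suffices, however short the windows are (Theorem 2).
3. For polyhedral, obstacle-free problems that start at rest, one linear program realizes Theorem 1 up to a robustness tolerance (Theorem 3).
4. The order (1) is necessary for switching times that ignore the predicates, even if exponentially many choices are tried (Theorem 4).
5. Unless P = NP, no polynomial-time method improves (1) by a factor $k^\varepsilon$ in unbounded dimension (Theorem 5).

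Thus, in the worst case, fixing the switching times without reading the predicates is essentially as good as any efficient planner can be. The constants are not optimized. The upper bounds concern the largest invariant set compatible with the switching times, and they do not assert feasibility of the particular barrier family of [1].

*Related work.* The recent planner [6] combines time-varying sets with graphs of convex sets, and it also assigns an instant to each eventually operator. In [7], timing is represented by an automaton and a convex relaxation is solved. We know of no earlier worst-case bound on the speed-up needed by fixed switching times in STL planning.

The closest results come from routing. Frederickson and Wittman [8] obtain constant speed factors for point targets with windows of comparable length. Alamdari, Fata and Smith [9] obtain logarithmic factors for patrolling the vertices of a graph. Both use the positions of the targets. Theorem 5 rules out such factors for convex regions in high dimension.

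Our upper bound uses the idea, found in [8], of running back and forth along an unknown optimal route. We combine it with the priority order of rate-monotonic scheduling [10], so that preemptions become nested detours. Comparing with a slower optimum is the resource augmentation viewpoint of [11]. The hardness proof uses one coordinate per edge of a graph, as in [12], and the inapproximability of the chromatic number [13], [14].

*Organization.* Sections II and III give the setting and the problem. Section IV constructs the switching times, and Section V proves that they can be met. Section VI gives the linear program, Section VII the lower bounds, and Section VIII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $|I|$ is the length of an interval $I$. A set $V$ is symmetric if $V=-V$. The $i$-th derivative of $p$ is $p^{(i)}$.

## II. Preliminaries

Consider the system $p^{(\nu)}=u$ on $[0,T]$, with position $p\in\mathbb R^n$ and a given initial state. Let $P\subseteq\mathbb R^n$ be the workspace with the obstacles removed. Let $V_1,\dots,V_\nu$ be symmetric polytopes with nonempty interior, where $V_\nu$ is the input set. A *braking time* is a number $\tau$ such that

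$$V_i\subseteq\tau V_{i+1},\qquad 1\le i<\nu .$$

For $c\ge1$, a trajectory from the given initial state is *$c$-admissible* if $p^{(\nu-1)}$ is Lipschitz and

$$p(t)\in P\ \text{ for all }t,\qquad p^{(i)}(t)\in c^{\,i}V_i\ \text{ a.e., for } i\in[\nu]. \tag{2}$$

The actual system corresponds to $c=1$. If it starts at rest, a speed-up by $c$ is equivalent to stretching all time intervals of the task by $c$.

### A. Signal Temporal Logic

We use the standard robust semantics $\rho^\phi(p)$ at time zero [15], [16]. A predicate $\mu^h$ has the value $h(p(t))$, where $h$ is continuous. The operators $G$ and $\wedge$ take minima, and $F$ takes maxima.

As in [1], $\phi$ is a conjunction of tasks, each formed by applying one or two operators from $\{G,F\}$ to a predicate. A top-level disjunction is handled one disjunct at a time. After shifting and merging intervals, each task has one of four forms, with unchanged robustness.

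| Type | Formula | Span $S$ |
|---|---|---|
| hold | $G_{[a,b]}\mu^h$, $a\le b$ | $[a,b]$ |
| visit | $F_{[a,a+w]}\mu^h$, $w>0$ | $[a,a+w]$ |
| patrol | $G_{[a,b]}F_{[0,w]}\mu^h$, $a<b$, $w>0$ | $[a,b+w]$ |
| dwell | $F_{[a,a+w]}G_{[0,d]}\mu^h$, $w,d>0$ | $[a,a+w+d]$ |

Tasks are indexed by $j$, and all spans lie in $[0,T]$. The *windows* of a visit or patrol task are the closed subintervals of $S_j$ of length $w_j$. Such a task has robustness at least $r$ exactly when each window contains an instant at which $h_j(p)\ge r$.

If all tasks are holds, there is nothing to choose. Otherwise, let $w_{\min}$ be the smallest $w_j$ and put

$$\Gamma=\max\{1,\tau/w_{\min}\}.$$

### B. Schedules and forward invariant sets

**Definition 1.** A *schedule* assigns a set $\mathcal T_j\subseteq S_j$ to each task. For a hold task it is $S_j$. For a visit or patrol task it is a finite set that meets every window. For a dwell task it is a closed interval of length $d_j$. A trajectory *follows the schedule with margin $r$* if $h_j(p(t))\ge r$ for all $j$ and all $t\in\mathcal T_j$.

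Following a schedule with margin $r$ implies $\rho^\phi(p)\ge r$. The switching times in Rules 1–4 of [1] define a schedule.

Given a schedule and numbers $c$ and $r$, let $\mathcal B(t)$ be the set of states from which some continuation on $[t,T]$ obeys (2) and meets the remaining scheduled constraints. This set is forward invariant, and every trajectory that stays in it follows the schedule. It is convex when $P$ is convex and the $h_j$ are concave. The issue is whether $\mathcal B(0)$ contains the initial state.

## III. Problem Formulation

**Problem 1.** Using only the time intervals of $\phi$, find a schedule and a small factor $c$ with the following property. For all predicates, all workspaces and all $r$, if a $1$-admissible trajectory has robustness at least $r$, then a $c$-admissible trajectory follows the schedule with margin $r$.

The answer depends on how much time the tasks leave to one another. Order the visit and patrol tasks by increasing $w_j$, breaking ties in a fixed way. Write $i\prec j$ when $i$ comes earlier. For such a task $j$ and $t\in S_j$, put

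$$C_j(t)=S_j\cap\bigcap\big\{S_i:\ t\in S_i,\ \ i\text{ a hold task, or a patrol task with }i\prec j\big\}. \tag{3}$$

This is the interval that $j$ shares with the more urgent standing obligations at time $t$.

**Definition 2.** Let $k\ge1$ be an integer and $0<\delta\le1$. The formula $\phi$ is *$(k,\delta)$-sparse* if the following conditions hold.

1. Every window meets the spans of at most $k$ tasks, including its own.
2. Each dwell task is given a *reservation*, which is a closed interval $Z_j\subseteq S_j$ with $|Z_j|\ge d_j+\delta w_j/k$. Reservations have disjoint interiors. Any hold span that meets the interior of $Z_j$ contains $S_j$.
3. For a visit or patrol task $j$, call $t\in S_j$ *free for $j$* if it lies in no reservation and $|C_j(t)|\ge w_j$. In every window of $j$, the free instants have measure at least $\delta w_j$.

The definition involves only time intervals. Reservations are needed only for dwell tasks, and we regard them as part of the timing data.

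**Example 1.** Any conjunction of $N$ tasks made of arbitrary visits, mission-long patrols and mission-long holds is $(N,1)$-sparse. Each room-servicing formula of [1] is $(3,0.9)$-sparse, because its hold task takes at most $10$ time units from a charging window of length $100$. The inspection formula of [1] is $(1,1)$-sparse, with $Z_j=S_j$. $\square$

Some condition of this kind is unavoidable.

**Proposition 1.** Let $\phi$ consist of hold and visit tasks, and suppose that it is not $(k,\delta)$-sparse for any $k$ and $\delta$. Then Problem 1 has no solution with finite $c$, even for a scalar system that starts at rest at the origin.

*Proof.* The free instants of a visit task form a relatively open subset of its span. Hence some visit task $j$ has none. Given a schedule, take $t\in\mathcal T_j$. There is a hold task $i$ with $t\in S_i$ and $S_j\not\subseteq S_i$.

Let $P=\mathbb R$. Let $p$ be a smooth bump of height $3e>0$ supported in the interior of $S_j\setminus S_i$. It is $1$-admissible for small $e$. Put $h_i(p)=e-p$ and $h_j(p)=p-2e$, and let all other predicates be the constant $e$. Then $\rho^\phi(p)=e$. However, the schedule requires $h_i\ge0$ and $h_j\ge0$ at the same instant $t$, which is impossible. $\blacksquare$

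## IV. From STL Tasks to Switching Times: Scheduling

A simple case shows the idea. Let $\nu=1$ and let all tasks be visits. In the order $\prec$, place $t_j$ at the midpoint of the longest piece into which the earlier instants cut $S_j$. Then $t_j$ is at distance at least $w_j/(2k)$ from $0$ and from all earlier instants.

Suppose that a trajectory $p$ serves task $j$ at time $\theta_j$. Then $|\theta_i-\theta_j|\le(4k+1)|t_i-t_j|$. Let $s$ interpolate $s(0)=0$ and $s(t_j)=\theta_j$ linearly, and be constant after the last instant. The trajectory $p\circ s$ follows the schedule with speed-up $4k+1$.

This argument fails for patrols, since one long window may contain arbitrarily many instants of a faster patrol. We therefore allow the detour for a slow task to be interrupted by detours for faster ones.

Let $\phi$ be $(k,\delta)$-sparse, and set

$$\eta=\frac{\delta}{45k},\qquad g=\frac{\eta\,w_{\min}}3,\qquad m_j=\Big\lceil\frac{\eta w_j}{g}\Big\rceil .$$

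Then

$$(2m_j+1)g\le3\eta w_j. \tag{4}$$

A *cell* is an interval $[lg,(l+1)g]$ with $l\in\mathbb Z$. A *cut* is an endpoint of a reservation, or of the span of a hold, visit or patrol task. Between consecutive cuts, neither $C_j(t)$ nor the property of being free for $j$ changes.

**Rule 1 (holds and dwells).** For a hold task, let $\mathcal T_j=S_j$. For a dwell task, let $\mathcal T_j$ be the interval of length $d_j$ with the same midpoint as $Z_j$.

**Rule 2 (visits and patrols).** Treat these tasks in the order $\prec$. For task $j$, proceed as follows.

1. Call a cell *available* if it is at distance at least $g$ from every cut, its points are free for $j$, and no earlier task owns it.
2. Divide the available cells into *runs*. Two successive available cells belong to the same run unless a cut, or a job of an earlier visit task, lies between them.
3. Divide each run, from the left, into *groups* of $2m_j+1$ successive available cells. Ignore the remainder.
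4. Select an inclusion-minimal family of groups such that every window of $j$ contains a selected group.

The selected groups are the *jobs* of $j$. A job *owns* its cells, and its *extent* is their convex hull. Let $\mathcal T_j$ consist of the midpoints of the middle cells of the jobs.

**Lemma 1.** Step 4 of Rule 2 can always be carried out, and the jobs have the following properties.

1. An extent of task $j$ has length at most $w_j$, consists of instants free for $j$, and is at distance at least $g$ from all cuts.
2. Two extents are nested or have disjoint interiors.
3. A job nested in a job of $j$ belongs to a patrol task $i\prec j$. Each gap between successive cells of a job is a union of nested extents.

*Proof.* We use induction along $\prec$. Fix a window $I$ of $j$ and write $w=w_j$.

We first bound the time in $I$ owned by a task $i\prec j$. Three successive jobs of $i$ cannot lie in an interval of length $w_i$. Otherwise, every window containing the middle job would contain one of the other two, contrary to minimality.

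If $J\ge2$ extents of $i$ meet $I$, then at least $J-2$ of them lie in $I$. Hence $\lfloor (J-2)/3\rfloor<w/w_i$, and so $J<3w/w_i+4\le7w/w_i$. By (4), task $i$ owns at most $21\eta w$ of $I$. All earlier tasks together own at most $21k\eta w$ of $I$.

Next, discard the cells at distance less than $g$ from an endpoint of $I$ or from a cut in $I$. There are at most $2k+2$ such points, and each removes at most three cells. The discarded length is at most $4k\eta w$. Every remaining cell that meets $I$ lies in $I$ and is at distance at least $g$ from all cuts.

The free instants of $I$ have measure at least $\delta w=45k\eta w$. Hence the available cells inside $I$ have total length at least $20k\eta w$.

A visit task has exactly one job. The available cells inside $I$ therefore belong to at most $2k+(k-1)+1=3k$ runs. Some run contributes successive cells of total length greater than $6\eta w$. By (4) there are more than $2(2m_j+1)$ of them, so they include a complete group. Thus every window contains a group, and Step 4 is possible.

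By minimality, each job lies in a window. Its extent contains no cut, and its first and last cells are available. This proves 1).

It follows that any cell of the extent that is not in the job was unavailable because an earlier task owns it. By induction, an earlier extent consists entirely of owned cells. It therefore lies within one gap of the new job, or its interior is disjoint from the new extent. In the first case it belongs to a patrol task, by Step 2. Extents of the same task have disjoint interiors. This proves 2) and 3). $\blacksquare$

Let $R=\sum_j|S_j|/w_j$, where the sum is over visit and patrol tasks. Rule 2 forms at most $R/(2\eta)$ groups. If sets of cells are stored as unions of intervals, the schedule is computed in time polynomial in the input size, $k/\delta$ and $R$.

## V. From STL Tasks to Switching Times: Retiming

### A. Nested detours

Let $p$ be any trajectory with $\rho^\phi(p)\ge r$, and put

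$$\Theta_j=\{t\in S_j:\ h_j(p(t))\ge r\}.$$

We construct a change of time that sends $\mathcal T_j$ into $\Theta_j$. It depends on $p$ and need not be monotone.

**Lemma 2.** There is a continuous piecewise linear map $s:[0,T]\to[0,T]$ with $|\dot s|\le1/\eta$ and the following properties.

1. $s(t)=t$ within distance $g$ of $0$, of $T$, and of the endpoints of every hold span.
2. $s(S_j)\subseteq S_j$ for every hold task.
3. For a visit or patrol task and $t\in\mathcal T_j$, the map $s$ is constant on $[t-g/2,t+g/2]$, with value in $\Theta_j$.
4. For a dwell task, $s$ maps the $g$-neighborhood of $\mathcal T_j$ into an interval contained in $\Theta_j$.

*Proof.* Outside the extents and reservations, let $s(t)=t$.

*Extents.* Let $E$ be a maximal extent, belonging to task $j$. Let $C$ be the constant value of $C_j$ on $E$. Then $E\subseteq C$ and $|C|\ge w_j$.

Let $i$ be the task of any job inside $E$, including $j$ itself. By Lemma 1 and (3), we have $C\subseteq S_i$ and $w_i\le|C|$. Hence every closed subinterval of $C$ of length $w_i$ meets $\Theta_i$.

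We define $s$ on these jobs from the outside in. A job of task $i$ receives an entry value and an exit value in $C$, at distance at most $w_i$ from each other. For the outermost job they are the endpoints of $E$. Choose a subinterval of $C$ of length $w_i$ that contains both values, and a point $\theta\in\Theta_i$ in it. Then:

- on the first $m_i$ cells of the job, $s$ moves in equal increments from the entry value to $\theta$;
- on the middle cell, $s=\theta$;
- on the last $m_i$ cells, $s$ moves in equal increments to the exit value.

The slope is at most $w_i/(m_ig)\le1/\eta$.

The map $s$ has the same value at both ends of any gap in the job. By Lemma 1, the maximal extents inside that gap tile it. Give each of their jobs this common value as both entry and exit value, and continue recursively.

The resulting map is continuous, sends $E$ into $C$, and satisfies 3). A hold span that meets $E$ contains $C$, by (3). Thus 2) holds on $E$.

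*Reservations.* Let $Z_j=[z,z']$ and $S_j=[a,a+w_j+d_j]$. Put $e=(|Z_j|-d_j)/6$, so that $e\ge\delta w_j/(6k)\ge\eta w_j\ge g$. There is $\theta\in[a,a+w_j]$ with $[\theta,\theta+d_j]\subseteq\Theta_j$.

Let $s$ be the identity on $[z,z+e]$ and on $[z'-e,z']$. In between, let it interpolate linearly through

$$s(z+2e)=\theta,\qquad s(z'-2e)=\theta+d_j .$$

We have $z+e\in[a,a+w_j]$ and $z'-e\in[a+d_j,a+d_j+w_j]$. Hence all slopes are at most $\max\{1,w_j/e\}\le1/\eta$ in absolute value.

Since $\mathcal T_j=[z+3e,z'-3e]$, property 4) holds. Also $s(Z_j)\subseteq S_j$, which gives 2) on $Z_j$ by Definition 2.

Finally, the points listed in 1) are at distance at least $g$ from every extent, and none is interior to a reservation. Since $e\ge g$, property 1) follows. $\blacksquare$

### B. The speed-up guarantee

**Theorem 1.** For every $\nu$ there is a constant $C_\nu$, with $C_1=45$, such that the following holds. Let $\phi$ be $(k,\delta)$-sparse and let

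$$c\ge C_\nu\,\frac k\delta\,\Gamma^{1-1/\nu}. \tag{5}$$

Take any workspace, any continuous position predicates, and any $1$-admissible trajectory $p$. Then some $c$-admissible trajectory $q$ follows the schedule of Rules 1 and 2 with margin $\rho^\phi(p)$. Moreover, $q$ visits only positions visited by $p$.

*Proof.* Take $s$ from Lemma 2 with $r=\rho^\phi(p)$. For $\nu=1$, let $q=p\circ s$. Since $V_1$ is convex and symmetric, $\dot q\in\eta^{-1}V_1$, and the claim follows.

For $\nu\ge2$, extend $s$ by the identity outside $[0,T]$. Fix an even smooth probability density supported in $[-1/2,1/2]$. Rescale it to width $g$, and let $\tilde s$ be its convolution with $s$.

Let $S$ be a hold span or $[0,T]$, and let $t\in S$. If $t$ is within $g/2$ of an endpoint of $S$, then $\tilde s(t)=t$. Otherwise, $\tilde s(t)$ is an average of values in $S$. Thus $\tilde s(S)\subseteq S$.

Together with properties 3) and 4), this gives $\tilde s(\mathcal T_j)\subseteq\Theta_j$ for every task. Hence $q=p\circ\tilde s$ follows the schedule, stays on the path of $p$, and coincides with $p$ near time zero.

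It remains to bound the derivatives. Below, $C$ denotes constants that depend only on $\nu$. Differentiating the convolution gives

$$|\tilde s^{(l)}|\le C\eta^{-1}g^{1-l}\le C\eta^{-l}w_{\min}^{1-l},\qquad l\in[\nu].$$

By the chain rule,

$$q^{(i)}=\sum_{l=1}^{i}B_{i,l}\;p^{(l)}\circ\tilde s,$$

where $B_{i,l}$ is a sum of products of $l$ derivatives of $\tilde s$ whose orders add up to $i$. Therefore $|B_{i,l}|\le C\eta^{-i}w_{\min}^{l-i}$. For the term $l=i=\nu$, we use only that $p^{(\nu-1)}\circ\tilde s$ is Lipschitz with derivative in $|\tilde s'|V_\nu$ almost everywhere.

Since $V_l\subseteq\tau^{i-l}V_i$, we obtain $q^{(i)}\in C\eta^{-i}\Gamma^{i-1}V_i$. As $i-1\le i(1-1/\nu)$, this lies in $c^iV_i$ for a suitable $C_\nu$. $\blacksquare$

**Remark 1 (drift).** Consider $p^{(\nu)}=b+\sum_{i=0}^{\nu-1}A_ip^{(i)}+u$ with $u\in V_\nu$. Suppose that $b+A_0P\subseteq V_\nu$ and that $A_iV_i\subseteq V_\nu$ for $1\le i<\nu$. Then $p^{(\nu)}\in(\nu+1)V_\nu$, and Theorem 1 applies with this larger set. The input that generates $q$ lies in $(2\nu+1)c^\nu V_\nu\subseteq(3c)^\nu V_\nu$. So the theorem holds for these systems with $3C_\nu$ in place of $C_\nu$. Both plants simulated in [1] satisfy these conditions.

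### C. Convex patrols for the double integrator

The factor $\Gamma^{1-1/\nu}$ pays for reversing direction within a short window. For convex patrols it can be removed by averaging the trajectory instead of retracing it.

**Theorem 2.** Let $\nu=2$, with no bound on the velocity. Let $\phi$ consist of $N$ patrol tasks with span $[0,T]$. There is a schedule of equally spaced revisits, depending only on $T$ and the $w_j$, with the following property. Suppose that $P$ is closed and convex, the $h_j$ are concave, and $p$ is $1$-admissible and at rest at times $0$ and $T$. Then some $CN$-admissible trajectory follows the schedule with margin $\rho^\phi(p)$, where $C$ is an absolute constant.

*Proof.* See the Appendix. $\blacksquare$

## VI. Trajectory Planning via Linear Programming

Now let $P$ be a polytope and let each $h_j$ be a minimum of finitely many affine functions. Let the system start at rest at $p_0\in P$, and let all data be rational. Let $\Lambda>0$ bound $|a^\top v|$ over all gradients $a$ of these affine functions and all $v\in V_1$. Write $\rho^\star$ for the supremum of the robustness over $1$-admissible trajectories.

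Fix a rational $c$ satisfying (5) and a tolerance $\epsilon_0>0$. Put $\Delta=\epsilon_0/((\nu+1)c\Lambda)$. We use points $z_l$ for the integers $l$ with $l\Delta<T$, where $z_l=p_0$ for $l\le0$. With $\nabla z_l=z_l-z_{l-1}$, consider

$$\begin{aligned}\max_{z,\,r}\ \ r\quad\text{s.t.}\quad&z_l\in P,\qquad \nabla^iz_l\in(c\Delta)^iV_i\quad(i\in[\nu]),\\&h_j(z_l)\ge r\quad\text{whenever }[l\Delta,(l+\nu+1)\Delta]\text{ meets }\mathcal T_j .\end{aligned} \tag{6}$$

**Theorem 3.** Under these assumptions, let $\phi$ be $(k,\delta)$-sparse and use the schedule of Rules 1 and 2. The optimal value $r$ of (6) satisfies $r\ge\rho^\star-\epsilon_0$. An optimal solution yields a $c$-admissible trajectory with robustness at least $r$. The running time is polynomial in the input size, $c$, $R$ and $\Lambda T/\epsilon_0$.

*Proof.* Let $\beta$ be the cardinal B-spline of degree $\nu$ supported on $[0,\nu+1]$. Put $z(t)=\sum_lz_l\,\beta(t/\Delta-l)$.

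By the standard B-spline identities [17], $z(t)$ is a convex combination of the $z_l$ with $l\Delta<t<(l+\nu+1)\Delta$. Likewise, $z^{(i)}(t)$ is a convex combination of the vectors $\Delta^{-i}\nabla^iz_l$. So any feasible point of (6) gives a $c$-admissible trajectory that starts at rest at $p_0$ and follows the schedule with margin $r$.

Conversely, let $p$ be $1$-admissible. Take $q$ from Theorem 1, extend it by $p_0$ to negative times, and set $z_l=q(l\Delta)$. Each $\Delta^{-i}\nabla^iz_l$ is an average of values of $q^{(i)}$, so it lies in $c^iV_i$. Each $h_j\circ q$ is $c\Lambda$-Lipschitz. Hence these points are feasible with $r=\rho^\phi(p)-\epsilon_0$.

The program has $O(n(1+T/\Delta))$ variables, and the time bound follows. $\blacksquare$

## VII. Lower Bounds

### A. A family of instances

Both lower bounds use one construction. Its data are an integer $K\ge2$, numbers $\delta\in(0,1]$ and $\Gamma\ge1$, a nonempty finite set $\mathcal E$, and signs $\sigma_{ve}\in\{-1,0,1\}$ for $v\in[M]$ and $e\in\mathcal E$.

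The position is $p=(x,y)\in\mathbb R^{\mathcal E}\times\mathbb R$, and the system starts at rest at the origin. Put

$$\tau=\Gamma K,\qquad V_i=\tau^{1-i}[-1,1]^n,\qquad P=[-\tau,\tau]^n,\qquad S=[\tau,\tau+K],\qquad T=\tau+K.$$

For $l\in[K]$, *slot $l$* is the open interval of length $\delta$ centered at $t_l=\tau+l-\tfrac12$. Let $\gamma\in(0,1/2]$ be a small rational constant depending only on $\nu$, and let $y_0=\gamma\delta^\nu\tau^{1-\nu}$. The tasks are:

- one hold task on $S$, with predicate $K-\|x\|_\infty$;
- a hold task with predicate $y_0-y$ on each of the $K+1$ closed, possibly degenerate, intervals that remain of $S$ when the slots are removed;
- for each $v\in[M]$, a visit task on $S$ with predicate
$$h_v=\min\Big\{y-2y_0,\ \min_{e:\,\sigma_{ve}\ne0}\big(\sigma_{ve}x_e-\gamma/4\big)\Big\}.$$

The free instants are exactly the slots. So the formula is $(k,\delta)$-sparse with $k=M+K+2$, and $\tau/w_{\min}=\Gamma$.

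Call a map $f:[M]\to[K]$ *separating* if each $e$ has a threshold $l_e\in[K-1]$ with the following property: $f(v)\le l_e$ for all $v$ with one nonzero value of $\sigma_{ve}$, and $f(v)>l_e$ for all $v$ with the opposite value.

**Lemma 3.** There are constants $\gamma$ and $D$, depending only on $\nu$, for which the following statements hold.

1. If a separating map exists, then some $1$-admissible trajectory has robustness at least $y_0/4$.
2. Let a $c$-admissible trajectory satisfy the hold tasks with margin $0$, and put $\omega=c\,\Gamma^{1/\nu-1}$. Then every instant of $S$ at which some $h_v\ge0$ lies in a slot. Moreover, $\|\dot x\|_\infty\le DK(1+\omega)$ almost everywhere on $S$.

*Proof.* 1) Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$. Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\psi(0)=1$, and let $\psi$ vanish outside $(-1/2,1/2)$. Put

$$x_e(t)=\pm\gamma\,\chi(t/\tau)\,(t-\tau-l_e),\qquad y(t)=3y_0\sum_{l\in[K]}\psi\big((t-t_l)/\delta\big).$$

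Choose the signs so that $\sigma_{ve}x_e(t_{f(v)})\ge\gamma/2$ whenever $\sigma_{ve}\neq0$.

Since $\tau\ge K$, we have $|t-\tau-l_e|\le2\tau$ on $[0,T]$. For $i\in[\nu]$, the $i$-th derivatives of $x_e$ and $y$ are therefore bounded by $\gamma\tau^{1-i}$ times a constant depending on $\nu$. So the trajectory is $1$-admissible for small $\gamma$.

The hold tasks have margins at least $K/2$ and $y_0$. Task $v$ has margin at least $\min\{y_0,\gamma/4\}\ge y_0/4$ at time $t_{f(v)}$.

2) On $S$, outside the slots, $y\le y_0<2y_0$. This gives the first claim.

For the second, we use the Landau–Kolmogorov inequality on an interval [18, Ch. 2]. For $0<a\le|S|$, with supremum norms over $S$, it states that

$$\|\dot x_e\|\le D_\nu\big(a^{-1}\|x_e\|+a^{\nu-1}\|x_e^{(\nu)}\|\big).$$

Here $\|x_e\|\le K$ and $\|x_e^{(\nu)}\|\le c^\nu\tau^{1-\nu}\le\omega^\nu$. Taking $a=1/(1+\omega)$ proves the claim with $D=2D_\nu$. $\blacksquare$

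### B. Schedules that ignore the predicates

**Theorem 4.** For every $\nu$ there are $b_\nu>0$ and $k_\nu$ such that the following holds for all $k\ge k_\nu$, $\delta\in(0,1]$ and $\Gamma\ge1$. There are a planar system and time intervals for a $(k,\delta)$-sparse formula, with $\tau/w_{\min}=\Gamma$, such that every family of fewer than $e^{(k-5)/8}$ schedules admits polyhedral predicates for which:

1. some $1$-admissible trajectory has positive robustness;
2. no $c$-admissible trajectory follows a schedule of the family with margin $0$, unless $c\ge b_\nu(k/\delta)\Gamma^{1-1/\nu}$.

*Proof.* Use the construction with $K=2$, $M=k-4$, a single coordinate $x$, and independent uniform signs $\sigma_v\in\{-1,1\}$. The time intervals do not depend on the signs. Sending the negative tasks to slot 1 and the positive tasks to slot 2 is separating, so 1) always holds.

For each schedule, pick one scheduled instant per visit task and sort the tasks by these instants, breaking ties by index. The $M-1$ indicators of a sign change between neighbors are independent fair bits. By Hoeffding's inequality, their sum is at most $(M-1)/4$ with probability at most $e^{-(M-1)/8}$. So some choice of signs gives more than $(k-5)/4$ changes in every schedule of the family.

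Suppose that a $c$-admissible trajectory follows one of these schedules. By Lemma 3, all the chosen instants lie in the two slots. At most one neighboring pair lies in different slots. Every other sign change forces $x$ to travel at least $\gamma/2$ within a slot. The slots have total length $2\delta$, so

$$4D\delta(1+\omega)\ge\frac\gamma2\Big(\frac{k-5}4-1\Big).$$

For large $k$, this gives $\omega\ge\gamma k/(128D\delta)$, which is 2). $\blacksquare$

### C. Arbitrary efficient methods

For a given margin $r_0>0$, let $\mathrm{Gap}(c)$ be the problem of distinguishing the following cases.

- **Yes:** some $1$-admissible trajectory has robustness at least $r_0$.
- **No:** every $c$-admissible trajectory has negative robustness.

No schedule appears in this problem. In the setting of Section VI, Theorem 3 solves it for every $c$ satisfying (5): take $\epsilon_0=r_0/2$ and test whether the value of (6) is positive.

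**Theorem 5.** Fix $\nu\ge1$, $\varepsilon\in(0,1)$ and rationals $\lambda_1,\lambda_2\ge0$. Consider polyhedral, obstacle-free instances of arbitrary dimension that start at rest. Let their formulas consist of hold and visit tasks and be $(k,\delta)$-sparse, with $1/\delta=\lceil k^{\lambda_1}\rceil$ and $\Gamma=\lceil k^{\lambda_2}\rceil$. Unless P = NP, no algorithm solves $\mathrm{Gap}(c)$ on these instances for

$$c=\frac{k^{1-\varepsilon}}{\delta}\,\Gamma^{1-1/\nu}$$

in time polynomial in the input size, $c$, $R$ and $\Lambda T/r_0$.

*Proof.* We may take $\varepsilon$ rational. Put $\varepsilon'=\varepsilon/4$. We use the theorem of Zuckerman [14], which derandomizes [13]. Unless P = NP, no polynomial-time algorithm distinguishes graphs on $M$ vertices with chromatic number at most $M^{\varepsilon'}$ from those with chromatic number at least $M^{1-\varepsilon'}$.

Given a graph with $M$ large and at least one edge, let $\mathcal E$ be its edge set and let $K=\lceil M^{\varepsilon'}\rceil$. For an edge $e=\{u,v\}$ with $u<v$, put $\sigma_{ue}=1$ and $\sigma_{ve}=-1$. All other signs are zero. Form the instance of Section VII-A, with $k=M+K+2\le3M$ and $r_0=y_0/4$. The input size, $c$, $R$ and $\Lambda T/r_0$ are all polynomially bounded in $M$.

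A proper $K$-coloring is a separating map. So a graph with chromatic number at most $M^{\varepsilon'}$ gives a Yes instance.

Conversely, suppose that a $c$-admissible trajectory has nonnegative robustness. Cut each slot into $\lfloor2\delta DK(1+\omega)/\gamma\rfloor+1$ equal pieces. By Lemma 3, every coordinate of $x$ varies by less than $\gamma/2$ on each piece.

Color each vertex $v$ by a piece in which task $v$ is served. Adjacent vertices require values of the same coordinate that differ by at least $\gamma/2$, so this coloring is proper. Since $\delta\omega=k^{1-\varepsilon}$, the number of colors is

$$O\big(K^2(1+\delta\omega)\big)=O\big(M^{2\varepsilon'+1-\varepsilon}\big)=O\big(M^{1-2\varepsilon'}\big).$$

For large $M$ this is less than $M^{1-\varepsilon'}$. Hence a graph with chromatic number at least $M^{1-\varepsilon'}$ gives a No instance. $\blacksquare$

## VIII. Conclusion

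For integrator chains with symmetric bounds and position predicates, and for $(k,\delta)$-sparse formulas, switching times chosen without the predicates cost a worst-case speed-up of order $(k/\delta)\Gamma^{1-1/\nu}$. A preemptive schedule attains this order. In unbounded dimension, no polynomial-time method improves it by a power of $k$ unless P = NP. The best factor for polynomial-time methods in a fixed dimension is not determined here. Predicates on velocities and deeper nesting are also left open.

## Appendix: Proof of Theorem 2

Vectors are measured in the norm whose unit ball is the input set, and functions in the corresponding supremum norm. The letter $C$ denotes absolute constants.

*The schedule.* Give task $j$ the largest period of the form $4^{-l}T$ that is at most $w_j/2$. Let $u_1<\dots<u_L$ be the distinct periods. Let $k_\ell$ tasks have period $u_\ell$, and call them the tasks of *level* $\ell$.

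In decreasing order of $\ell$, let $g_\ell$ be the largest number of the form $2^{-l}T$ with $g_\ell\le u_\ell/(2k_\ell)$ and, if $\ell<L$, with $g_\ell\le g_{\ell+1}/2$. Put $K_\ell=u_\ell/g_\ell$ and $K_{L+1}=0$. Then $K_\ell\le4k_\ell+K_{\ell+1}/2$, and hence

$$\sum_\ell K_\ell\le8N. \tag{7}$$

The $i$-th task of level $\ell$ receives the instants of $(2i-1)g_\ell+u_\ell\mathbb Z$ that lie in $[0,T]$. These meet every window.

For a task $j$ of level $\ell$, choose a smooth function $\lambda_j$ with values in $[0,1]$. Let it equal $1$ on $\mathcal T_j$, vanish outside the $g_\ell/2$-neighborhood of $\mathcal T_j$, and satisfy $|\lambda_j^{(i)}|\le Cg_\ell^{-i}$ for $i=1,2$.

The functions of one level have disjoint supports. They vanish near all multiples of $2g_\ell$. These multiples include $0$, $T$, and all instants of higher levels.

*Averaging operators.* Since $p$ is at rest at both ends, repeated reflection extends it to $\mathbb R$ with $\|p''\|\le1$. Let $r=\rho^\phi(p)$. The closed set $\Theta_j=\{\theta\in\mathbb R:h_j(p(\theta))\ge r\}$ has gaps of length at most $2w_j<16u_\ell$.

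Let $I_jf$ equal $f$ on $\Theta_j$ and be linear across its gaps. Then $\|I_jf-f\|\le Cu_\ell^2\|f''\|$. Let $\mathcal A_jf$ be the convolution of $I_jf$ with a fixed even, smooth, compactly supported probability density, rescaled to width

$$W_\ell=u_\ell\sqrt{8N/K_\ell}\ \ge\ u_\ell .$$

The linear operator $\mathcal A_j$ increases neither $\|f\|$ nor $\|f'\|$. Write $I_jf=f+(I_jf-f)$, and in the second term put the derivatives on the density. This gives

$$\begin{aligned}\|(\mathcal A_jf)''\|&\le(1+CK_\ell/N)\|f''\|,\\ \|(\mathcal A_jf-f)'\|&\le CW_\ell\|f''\|,\\ \|\mathcal A_jf-f\|&\le CW_\ell^2\|f''\|.\end{aligned} \tag{8}$$

*The trajectory.* Define

$$Q_\ell(t)=\mathrm{Id}+\sum_{j\text{ of level }\ell}\lambda_j(t)(\mathcal A_j-\mathrm{Id}).$$

At each time, this is a convex combination of the identity and one operator $\mathcal A_j$. Put

$$\Phi_0(t,\theta)=p(\theta),\qquad \Phi_\ell(t,\cdot)=Q_\ell(t)\Phi_{\ell-1}(t,\cdot),\qquad q(t)=\Phi_L(t,t).$$

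All values of $q$ are averages of values of $p$, so $q$ stays in $P$. Also $q=p$ near $0$ and $T$.

Let $t\in\mathcal T_j$, with $j$ of level $\ell$. The lower levels act as the identity, so $\Phi_\ell(t,\cdot)=\mathcal A_jp$. This function takes values in the closed convex set $\{h_j\ge r\}$. The higher levels only average these values. Hence $q$ follows the schedule with margin $r$.

*The acceleration.* By (7) and the first bound in (8), $\|\partial_\theta^2\Phi_\ell\|\le C$ for all $\ell$. We also have

$$W_\ell^2/g_\ell=8Nu_\ell,\qquad W_\ell^2/g_\ell^2=8NK_\ell,\qquad W_\ell/g_\ell\le8N.$$

Differentiating the recursion in $t$ and using (8) therefore gives

$$\begin{aligned}\|\partial_t\Phi_\ell\|&\le\|\partial_t\Phi_{\ell-1}\|+CNu_\ell,\\ \|\partial_t\partial_\theta\Phi_\ell\|&\le\|\partial_t\partial_\theta\Phi_{\ell-1}\|+CN,\\ \|\partial_t^2\Phi_\ell\|&\le\|\partial_t^2\Phi_{\ell-1}\|+Cg_\ell^{-1}\|\partial_t\Phi_{\ell-1}\|+CNK_\ell .\end{aligned}$$

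The periods grow at least geometrically, so the first line gives $\|\partial_t\Phi_\ell\|\le CNu_\ell$. The increment in the third line is then at most $CNK_\ell$. By (7) and $L\le N$,

$$\|\ddot q\|\le\|\partial_t^2\Phi_L\|+2\|\partial_t\partial_\theta\Phi_L\|+\|\partial_\theta^2\Phi_L\|\le CN^2 .$$

So $q$ is $CN$-admissible. $\blacksquare$
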